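\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EN}{\overline{E}_N}
\renewcommand{\algorithmicrequire}{\textbf{input}}
\renewcommand{\algorithmicensure}{\textbf{output}}

\title{A Short Proof That Mr-split Matches the Best Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series can be forecast from data at several resolutions, and the best
one is rarely known in advance. The Mr-split algorithm of Yang and Ding
combines such forecasts by exponential weights with a capped squared loss.
Their main theorem states that its limiting mean prediction error is at most
that of the best resolution. We first prove a bound for every sample path,
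using one application of Jensen's inequality and a telescoping sum. We then
obtain the theorem by taking expectations and limits. The argument needs
neither Hoeffding's lemma nor a fourth moment, avoids a gap in the original
proof, and covers a wider range of parameters.
\end{abstract}

\section{Introduction}

Combining forecasts is a standard way to avoid committing to one model of a
time series. The classical guarantees concern bounded losses, while squared
prediction errors are usually unbounded. Yang and Ding~\cite{YD} therefore cap
the loss at a capacity $C$ when they combine forecasts from different
resolutions. Their main result \cite[Theorem~2]{YD} states that the combination
is asymptotically as good as the best resolution in \emph{uncapped} mean squared
error. The difficulty is that the capped loss is not convex, and that the cap
must be removed at the end.

In this work, we give a short and self-contained proof of that theorem. At a
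step where no resolution exceeds the cap, the squared error of the combination
is controlled by the decrease of the total score. At any other step the total
score still cannot increase, and such steps are rare. Both observations fit
into the single inequality (\ref{eq:step}) below.

{\bf Related Work}:
The only earlier proof of the theorem that we know is in
\cite[Appendix~A]{YD}. It conditions on the cap not having been reached, applies
Hoeffding's lemma and Jensen's inequality, removes the cap by the
Cauchy--Schwarz and Markov inequalities with a fourth moment, and optimizes two
parameters. Its conditioning step has a gap (Example~\ref{ex:gap}). We retain
from it the distinction between capped and uncapped steps and the monotonicity
of the total score.

In online learning, the use of the total score as a potential goes back to
Vovk~\cite{V} and Littlestone and Warmuth~\cite{LW}. Our Jensen step is the
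exp-concavity argument of Kivinen and Warmuth~\cite{KW}; see also
\cite[Section~3.3]{CL}. The closest proof for unbounded squared loss is that of
Korotin, V'yugin and Burnaev~\cite{KVB}, who combine exp-concavity with a
separate charge for outcomes that fall out of range. Their algorithm adapts its
learning rate, and their bound grows with the largest loss. Measuring regret
only on steps that are not outliers is studied in~\cite{ESKK}, and bounding the
cost of truncation by a moment is central to the heavy-tailed algorithms
of~\cite{MEH,SI}. In the time series literature, exponential weights for
unbounded stationary processes with a fourth moment are analyzed
in~\cite{GO,BBGO}. These works treat other algorithms, and we invoke none of
their results. Our ingredients are thus classical. The contribution is to
combine them, with a second truncation level that is independent of $C$, so that
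no further estimate is needed.

{\bf Notation}:
The horizon is $N$ and the number of resolutions $R$ is fixed. Let
$\hat x_{r,n}$ denote the predictor of $x_n$ from resolution $r=1,\ldots,R$, and
$\hat x_{0,n}$ the combined predictor. We write $e_{r,n}=\hat x_{r,n}-x_n$ for
$r=0,\ldots,R$. For nonnegative random variables $Z_1,\ldots,Z_N$, which may
depend on $N$, let $\EN[Z_n]=N^{-1}\sum_{n=1}^N E(Z_n)$.

\section{Prediction along One Sample Path}

Mr-split is recalled in Algo.~\ref{alg}.\footnote{We use the update defined in
\cite[Appendix~A]{YD}. The pseudo-code there misprints $\min$ as $\max$ and omits
the index $r$ in the loss.} In~\cite{YD} the predictors $\hat x_{r,n}$ come from
a nearest neighbor rule. That rule plays no part in either proof, so we allow
them to be arbitrary.

\begin{algorithm}[ht]
\caption{Mr-split~\cite{YD}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE predictors $\hat x_{r,n}$; scores $w_{r,1}=1$ for $r=1,\ldots,R$;
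capacity $C>0$; learning rate $\eta>0$
\ENSURE combined predictors $\hat x_{0,n}$
\FOR{$n=1,\ldots,N$}
\STATE Set $W_n=\sum_{r=1}^R w_{r,n}$ and
$\hat x_{0,n}=\sum_{r=1}^R (w_{r,n}/W_n)\,\hat x_{r,n}$
\STATE Observe $x_n$ and set
$w_{r,n+1}=w_{r,n}\exp(-\eta\min\{e_{r,n}^2,C\})$ for $r=1,\ldots,R$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following bound involves no probability. The level $K$ belongs only to the
analysis.

\begin{theorem}\label{thm:path}
Suppose that $2\eta C\le 1$. For all real data and predictors, all $K>0$, and
all $s\in\{1,\ldots,R\}$, Algo.~\ref{alg} satisfies
\begin{align}
\sum_{n=1}^N\min\{e_{0,n}^2,K\}
\le \sum_{n=1}^N e_{s,n}^2+\frac{\log R}{\eta}
+\frac KC\sum_{n=1}^N\sum_{r=1}^R e_{r,n}^2 . \label{eq:path}
\end{align}
\end{theorem}

\begin{proof}
We claim that at every step
\begin{align}
\min\{e_{0,n}^2,K\}\le \frac1\eta\log\frac{W_n}{W_{n+1}}
+\frac KC\sum_{r=1}^R e_{r,n}^2 . \label{eq:step}
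\end{align}
Both terms on the right are nonnegative, since scores never increase. If
$e_{r,n}^2>C$ for some $r\ge1$, the second term exceeds $K$. Otherwise
$e_{1,n},\ldots,e_{R,n}$ lie in $[-\sqrt C,\sqrt C]$. On this interval
$g(u)=\exp(-\eta u^2)$ is concave, because
$g''(u)=2\eta(2\eta u^2-1)g(u)\le0$. Since
$e_{0,n}=\sum_{r=1}^R(w_{r,n}/W_n)\,e_{r,n}$, Jensen's inequality gives
\begin{align*}
\frac{W_{n+1}}{W_n}=\sum_{r=1}^R\frac{w_{r,n}}{W_n}\,g(e_{r,n})\le g(e_{0,n}),
\end{align*}
so the first term is at least $e_{0,n}^2$. This proves (\ref{eq:step}). Now sum
over $n$, and use $W_1=R$ and
$W_{N+1}\ge w_{s,N+1}\ge\exp(-\eta\sum_{n=1}^N e_{s,n}^2)$.
\end{proof}

\section{Mean Prediction Error with Multiple Resolutions}

In this section, the data and predictors are random. Assumption (A5)
of~\cite{YD} asks that each error sequence approach a strictly stationary process
with a second moment, and that the combined error have a fourth moment. We keep
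its label and write out the two parts that we need, in the sense in which
\cite{YD} uses them.

\medskip
(A5a) For $r=0,\ldots,R$, the mean prediction error $\EN[e_{r,n}^2]$ converges
to a finite limit $\sigma_r^2$ as $N\to\infty$.

\medskip
This is the definition of $\sigma_r^2$ given there directly after (A5).

\medskip
(A5b) The stationary limit $Y_0$ of $e_{0,n}^2$ satisfies $E(Y_0)=\sigma_0^2$, and
$\EN[\min\{e_{0,n}^2,K\}]\to E[\min\{Y_0,K\}]$ for each fixed $K>0$.

\medskip
Both statements appear in \cite[Appendix~A]{YD}, in its last line and at its
display (11), respectively. The second holds whenever the law of $e_{0,n}^2$,
averaged over $n\le N$, converges weakly to that of $Y_0$. Remark~\ref{rem:rate}
shows that a bound on the fourth moment can replace (A5b) altogether.

Let $r_0$ minimize $\sigma_r^2$ over $r=1,\ldots,R$. The first assertion below is
\cite[Theorem~2]{YD}, without its fourth moment hypothesis.

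\begin{theorem}\label{thm:main}
Assume (A5a) and (A5b). If $C=c_1N^{1/3}$ and $\eta=c_2N^{-5/6}$, where
$c_1,c_2$ are any positive constants, then
\begin{align*}
\sigma_0^2\le\sigma_{r_0}^2 .
\end{align*}
The same conclusion holds whenever $C\to\infty$, $\eta N\to\infty$, and
$2\eta C\le1$ for all large $N$.
\end{theorem}

\begin{proof}
The first choice is a case of the second, as $\eta N=c_2N^{1/6}$ and
$\eta C=c_1c_2N^{-1/2}$. Fix $K>0$. For large $N$, take expectations in
(\ref{eq:path}) with $s=r_0$ and divide by $N$:
\begin{align}
\EN[\min\{e_{0,n}^2,K\}]\le\EN[e_{r_0,n}^2]+\frac{\log R}{\eta N}
+\frac KC\sum_{r=1}^R\EN[e_{r,n}^2]. \label{eq:mean}
\end{align}
As $N\to\infty$ the last two terms vanish, so
$E[\min\{Y_0,K\}]\le\sigma_{r_0}^2$. Letting $K\to\infty$ gives
$\sigma_0^2=E(Y_0)\le\sigma_{r_0}^2$ by monotone convergence.
\end{proof}

\begin{remark}\label{rem:rate}
A fourth moment yields a rate, with no stationarity at all. Suppose that
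$2\eta C\le1$, $\EN[e_{0,n}^4]\le M$ and $\sum_{r=1}^R\EN[e_{r,n}^2]\le S$ for
positive constants $M,S$. Since $(u-2K)^2\ge0$, we have
$u\le\min\{u,K\}+u^2/(4K)$. Apply this to $u=e_{0,n}^2$ and take
$K=\frac12\sqrt{MC/S}$ in (\ref{eq:mean}) to get
\begin{align*}
\EN[e_{0,n}^2]\le\EN[e_{r_0,n}^2]+\frac{\log R}{\eta N}+\sqrt{\frac{MS}{C}} .
\end{align*}
Hence Theorem~\ref{thm:main} also holds with $\sup_N\EN[e_{0,n}^4]<\infty$ in
place of (A5b). For the original parameters the excess is $O(N^{-1/6})$, the
order displayed in \cite[Appendix~A]{YD}. Under the same moment bounds, the
choice $C=N^{2/3}$, $\eta=1/(2C)$ improves it to $O(N^{-1/3})$.
\end{remark}

\begin{remark}
One could instead repair the original proof along textbook lines: bound
$e_{0,n}^2$ by the weighted mean of the $e_{r,n}^2$, prove a regret bound for the
weighted mean of the capped losses, and estimate what the cap has removed. That
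route also uses Jensen's inequality and the telescoping sum. In addition it needs
Hoeffding's lemma or another estimate for the exponential, control of the
resulting remainder, and uniform integrability of the squared errors at every
resolution. None of these three occurs above.
\end{remark}

\section{Two Examples}

The proof is complete, and the examples below are not used in it. The first
locates the gap in the original argument. The second shows that our reading of
(A5) is not an artificial strengthening.

\begin{example}\label{ex:gap}
Fix $C$, let $R=2$, and let $N$ be even. Let $(e_{1,n},e_{2,n})$ alternate between
$(2\sqrt C,0)$ and $(0,2\sqrt C)$, with a fair coin choosing the first pair, so
that the sequence is stationary. The resolution that errs always holds at least
half of the total score, so $e_{0,n}^2\ge C$. The total capped loss is therefore
$NC$ for the combination and $NC/2$ for each resolution. Inequality (9)
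of~\cite{YD} would bound the difference by $C\sqrt{(N\log2)/2}$, which is false.
The cause is inequality (5) there, which drops a probability factor from a
nonpositive term.
\end{example}

\begin{example}\label{ex:tail}
Let $R=2$, $x_n=\hat x_{1,n}=0$, and $\hat x_{2,n}=n\xi_n$, where the $\xi_n$ are
independent exogenous Bernoulli variables with mean $n^{-2}$. Each error has
finite moments of all orders, and all three error sequences converge to zero
almost surely. Yet $\sigma_1^2=0$, $\sigma_2^2=1$, and, for the original
parameters, $\sigma_0^2=1/4$ (see the appendix). Thus convergence in law and
finiteness of each fourth moment do not suffice. Assumption (A5) must be read as
giving some control of the tails, such as $E(Y_0)=\sigma_0^2$ or a uniform fourth
moment bound. We have proved the theorem under each of these.
\end{example}

\section{Conclusion}

We derived the guarantee for Mr-split from one inequality that holds at every
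step of every sample path. The original parameters matter only through
$C\to\infty$, $\eta N\to\infty$ and $2\eta C\le1$. Under (A5a) and (A5b), the
fourth moment serves only to give a rate.

\appendix
\section{Proof of the Claims in Example~\ref{ex:tail}}

Since $\sum_n n^{-2}<2$, almost surely only finitely many $\xi_n$ are nonzero, so
all errors eventually vanish. The values of $\sigma_1^2$ and $\sigma_2^2$ follow
from $e_{1,n}=0$ and $E(n^2\xi_n^2)=1$. Put $T_n=\sum_{t<n}\xi_t$ and
$p_n=w_{2,n}/W_n$. From $w_{1,n}=1$ and $\exp(-\eta CT_n)\le w_{2,n}\le1$ we get
$\frac12\exp(-\eta CT_n)\le p_n\le\frac12$. Now $e_{0,n}=p_n\,n\xi_n$ with $p_n$
independent of $\xi_n$, and $E(T_n)<2$. Jensen's inequality therefore gives
\begin{align*}
\tfrac14\exp(-4\eta C)\le E(p_n^2)=E(e_{0,n}^2)\le\tfrac14
\qquad (n=1,\ldots,N).
\end{align*}
As $\eta C=c_1c_2N^{-1/2}\to0$, it follows that $\sigma_0^2=1/4$.

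\end{document}
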